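# Null-Space Sampling: Adaptivity in Place of Oversampling for Low-Rank Matrix Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $k+p$ test vectors, the randomized SVD can exceed the best rank-$k$ squared Frobenius error by a factor of order $k/p$. This happens even when the leading $k$ singular values are equal, and no non-adaptive sketch avoids it. We ask how much of this loss adaptive sampling can remove without a single extra matrix-vector product. We show that drawing each Gaussian test vector from the null space of the current approximation replaces $k/p$ by $\log(k/p)+4$. This holds for the error in the dominant singular subspace of every matrix, and for the Frobenius error up to the squared condition number of the leading part. With $r$ rounds the factor is $O(r(k/p)^{1/r})$. We prove matching lower bounds for all adaptive sampling rules, including the leading constant of the logarithm. A Gaussian warm start gives a Frobenius bound for arbitrary leading singular values that is optimal up to a logarithm.

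## 1 Introduction

The randomized SVD (rSVD) multiplies a matrix $A$ by $k+p$ Gaussian vectors, computes an orthonormal basis $Q$ of the responses, and returns $QQ^*A$. For $p\ge2$, Halko, Martinsson and Tropp [2] proved

$$\mathbb E\|A-QQ^*A\|_F^2\le\Big(1+\frac{k}{p-1}\Big)\|A-A_k\|_F^2, \tag{1}$$

where $A_k$ is a best rank-$k$ approximation. When each product is a costly experiment, one wants $p\ll k$, and then the factor in (1) is large.

Rathnashyam, Boullé and Townsend [1] let the covariance of the test vectors depend on the intermediate approximations. Their experiments compare the error with the best approximation whose rank equals the number of samples, which is the case $p=0$. They motivate their method by sampling in the *null space* of the current approximation. However, the algorithm they state and analyze samples in its *row space*. This suggests a question.

> Can adaptivity do the job of oversampling, and what happens if one really does sample in the null space?

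The answer comes from the difference between projecting and conditioning. The rSVD projects each response away from the earlier ones, which mixes their errors into it. Null-space sampling conditions the response to be orthogonal to the earlier ones, which can only decrease its covariance. If $h$ dominant directions remain to be found, the first operation multiplies the error by about $1+1/h$, while the second adds about $1/h$. Over $p<h\le k$, the product is about $k/p$ and the sum is about $\log(k/p)$.

**Main Contributions.**

1. We prove that null-space sampling has error factor $\log(k/p)+4$, or $(r+3)(k/p)^{1/r}$ in $r$ rounds. With no oversampling the factor is $O(\log k)$ with probability $0.9$.
2. We prove that no adaptive rule improves the leading constant of the first bound or the order of the second.
3. For arbitrary leading singular values, we obtain the Frobenius factor $O\big(\frac{k}{\rho+p}\log(2+\rho/p)\big)$, where $\rho$ is the stable rank of $A_k^+$. The factor $k/(\rho+p)$ is necessary.

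## 2 Background and related works

Epperly and Webber [3] determined the sharp worst-case error of the rSVD and showed that rotation-invariant sketches are minimax optimal among non-adaptive embeddings. Wang and Townsend [4] found the exact law of its largest principal angle. They bound the squared sine of that angle by a multiple of $\|A_k^+\|_F^2\|A-A_k\|_F^2$. Our bound controls the sum of all squared sines, with $\|A_k^+\|_2^2$ times a logarithm in place of $\|A_k^+\|_F^2$. The generalized rSVD [5] uses a fixed covariance and needs prior knowledge of the singular vectors.

The same loss occurs in column selection. Volume sampling with $k+p$ columns has factor $1+k/(p+1)$ [7], and for $p=0$ no choice of columns does better in the worst case [6].

Krylov methods [8, 9] reach a factor $1+\epsilon$, and their query complexity is known up to logarithms [10]. Those results determine the budget only up to constant or logarithmic factors, so they do not address a budget of $k+o(k)$.

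The null-space idea in [1] is borrowed from continual learning [13]. Its test vectors are $A^*A$-conjugate, as in the classical rank-reduction processes surveyed in [14]. Conjugating Gaussian vectors by Gram–Schmidt leaves their span unchanged and merely reproduces the rSVD, whereas our rule changes the span. We know of no earlier error analysis of this rule.

Our proofs use three ideas from elsewhere. Multiplying a sketch by the pseudoinverse of its leading block comes from [2]. Exposing a Gaussian matrix one adaptive query at a time follows [11]. Measuring the progress of an algorithm by a determinant follows [12].

## 3 Adaptive Sampling

We use the model of [1], over the reals and in exact arithmetic.

**Definition 1.** An *$r$-round sampler* fixes batch sizes $\ell_1,\dots,\ell_r\ge0$ with sum $k+p$. In round $i$ it chooses $\Omega_i\in\mathbb R^{n\times\ell_i}$ as a measurable function of a random seed and its earlier observations. It then observes $A\Omega_i$ and $\widehat A_i=Q_iQ_i^*A$, where $Q_i$ is an orthonormal basis of $\operatorname{range}(A[\Omega_1,\dots,\Omega_i])$. It returns $QQ^*A$ with $Q=Q_r$.

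### 3.1 Algorithm

**Algorithm 1** (Null-space sampling). Set $\widehat A_0=0$. For $i=1,\dots,r$:

1. Set $K_i=I-\widehat A_{i-1}^+\widehat A_{i-1}$.
2. Draw the $\ell_i$ columns of $\Omega_i$ independently from $\mathcal N(0,K_i)$.
3. Compute $A\Omega_i$ and update $Q_i$ and $\widehat A_i$.

**Covariance update.** The matrix $K_i$ is the orthogonal projector onto $\ker\widehat A_{i-1}$. The update in [1] samples from the orthogonal complement of this space.

**Cost.** Algorithm 1 uses $k+p$ products with $A$ and at most $k+p$ with $A^*$, as the rSVD does. Maintaining an orthonormal basis of the row space adds $O(n(k+p)^2)$ arithmetic operations. No SVD is needed.

## 4 Theoretical Analysis

Proofs are in Appendix A.

### 4.1 Notation

Let $A\in\mathbb R^{m\times n}$ have rank greater than $k$, singular values $\sigma_1\ge\sigma_2\ge\cdots$, and partitioned SVD $A=U_k\Sigma_kV_k^*+U_\perp\Sigma_\perp V_\perp^*$. Put

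$$\tau=\|A-A_k\|_F^2,\qquad \kappa=\frac{\sigma_1}{\sigma_k},\qquad \rho=\sum_{j\le k}\frac{\sigma_k^2}{\sigma_j^2}\in[1,k].$$

We study the two error factors

$$e_F=\frac{\|A-QQ^*A\|_F^2}{\tau},\qquad e_\angle=\frac{\|(I-QQ^*)U_k\|_F^2}{\tau/\sigma_k^2}.$$

The numerator of $e_\angle$ is the sum of the squared sines of the principal angles between $U_k$ and $Q$. Splitting $A$ into $A_k$ and $A-A_k$, whose row spaces are orthogonal, gives

$$e_\angle\le e_F\le1+\kappa^2e_\angle. \tag{2}$$

The letters $c,C$ denote positive absolute constants that may change from line to line. A Gaussian matrix has independent $\mathcal N(0,1)$ entries.

### 4.2 Analysis of Algorithm 1

Let $2\le p\le k$. A *schedule* is a sequence of integers $k=h_0\ge h_1\ge\dots\ge h_{r-1}\ge2$. It defines the batch sizes $\ell_i=h_{i-1}-h_i$ for $i<r$ and $\ell_r=h_{r-1}+p$, and the number

$$\Gamma=\sum_{i=1}^{r-1}\frac{h_{i-1}-h_i}{h_i-1}+\max\Big\{1,\frac{h_{r-1}}{p-1}\Big\}.$$

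**Theorem 2.** *Run Algorithm 1 with any schedule on any $A$ with $\sigma_k>0$. Then $\operatorname{range}(Q)$ almost surely contains a $k$-dimensional subspace whose orthogonal projector $\Pi$ satisfies*

$$\mathbb E\,\Pi\preceq\Gamma\,AA^*/\sigma_k^2.$$

*Consequently, for every fixed rank-$k$ orthogonal projector $P$,*

$$\mathbb E\|(I-QQ^*)P\|_F^2\le\Gamma\,\|(I-P)A\|_F^2/\sigma_k^2. \tag{3}$$

*In particular, $\mathbb E\,e_\angle\le\Gamma$ and $\mathbb E\,e_F\le1+\kappa^2\Gamma$.*

No spectral gap is assumed, and the algorithm needs no information about the spectrum.

**Corollary 3.** *The schedule $k,k-1,\dots,p$ has $\Gamma\le\log(k/p)+4$. For every $r\ge1$, there is an $r$-round schedule with $\Gamma\le(r+3)(k/p)^{1/r}$.*

**Corollary 4** (No oversampling). *With exactly $k\ge2$ samples, Algorithm 1 achieves $e_\angle\le C\log k$ with probability at least $0.9$. In $r$ rounds it achieves $e_\angle\le Crk^{1/r}$ with the same probability.*

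### 4.3 Lower Bounds for General Adaptive Sampling

**Theorem 5.** *There is an absolute constant $L_0$ with the following property. Let $p\ge0$ and $L=\lfloor k/(p+1)\rfloor\ge L_0$.*

*(a) For every sampler there is a matrix with $\kappa\le1+C/L$ on which, with probability at least $1-C/\log L$,*

$$e_\angle\ge\log L-\log\log L-C.$$

*(b) For every $r$-round sampler with $r\le\log L$, there is a matrix with $\kappa\le1+C/L$ on which $e_\angle\ge c\,rL^{1/r}$ with probability at least $0.9$.*

By (2), both bounds also hold for $e_F$. Taking $p=0$ shows that no sampler can guarantee a factor $1+\epsilon$, or any constant factor, against the benchmark used in the experiments of [1]. Combining Theorem 5 with Theorem 2 and Corollary 3 answers our question.

**Corollary 6.** *For $p\ge2$ and $L\ge L_0$,*

$$\inf_{\text{samplers}}\ \sup_A\ \mathbb E\,e_\angle=\log(k/p)+O(\log\log(k/p)).$$

*For $1\le r\le\log L$,*

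$$\inf_{r\text{-round samplers}}\ \sup_A\ \mathbb E\,e_\angle=\Theta\big(r(k/p)^{1/r}\big).$$

*The same orders hold for $\mathbb E\,e_F$ over matrices with $\kappa\le2$. Algorithm 1 attains all of these rates.*

### 4.4 Arbitrary Leading Singular Values

When $\kappa$ is large, we begin with ordinary Gaussian samples.

**Algorithm 2** (Warm start). Given an integer $h$ with $p\le h\le k$, sample $k-h$ standard Gaussian vectors. Let $P_0$ project onto the span of their responses. Then run Algorithm 1 on $(I-P_0)A$ with target rank $h$ and schedule $h,h-1,\dots,p$.

This is a sampler with $k+p$ samples. Its error on $A$ equals the error of its second phase on $(I-P_0)A$, by the Gram–Schmidt identity of [1, Lemma 7].

**Theorem 7.** *If $2\le p\le h\le\rho/8$, then Algorithm 2 satisfies*

$$\mathbb E\,e_F\le C\,\frac kh\Big(1+\log\frac hp\Big).$$

Suppose that a lower estimate $\rho_0\le\rho$ is known. Use Algorithm 2 with $h=\lfloor\rho_0/8\rfloor$ if $\rho_0\ge8p$, and the rSVD otherwise. For $2\le p\le k$, Theorem 7 and (1) give

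$$\mathbb E\,e_F\le C\,\frac{k}{\rho_0+p}\,\log\Big(2+\frac{\rho_0}p\Big). \tag{4}$$

This bound never exceeds a constant multiple of (1), and it is of smaller order whenever $\rho_0\gg p$.

**Proposition 8.** *Let $L\ge L_0$ and $1\le\rho_0\le k/2$. For every sampler there is a matrix with $\rho\ge\rho_0$ on which, with probability at least $0.9$,*

$$e_F\ge c\Big(\frac{k}{\rho_0+p}+\log L\Big).$$

Thus (4) is optimal up to its logarithm. It is optimal up to a constant when $\rho_0=O(p)$ or $\rho_0=\Theta(k)$.

### 4.5 Randomized Nyström Approximation

Let $M\succeq0$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ with $\lambda_k>0$, and take $A=M^{1/2}$. After queries $\Omega$, the null space of $\widehat A$ is $\operatorname{range}(M\Omega)^\perp$, so Algorithm 1 needs only products with $M$. The Nyström approximation $\widehat M=M\Omega(\Omega^*M\Omega)^+\Omega^*M$ equals $\widehat A^*\widehat A$. Hence $k+p$ products with $M$ give

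$$\mathbb E\operatorname{tr}(M-\widehat M)\le\Big(1+\frac{\lambda_1}{\lambda_k}\big(\log(k/p)+4\big)\Big)\sum_{j>k}\lambda_j.$$

## 5 Examples

These examples evaluate the bounds above and involve no simulation.

**Example 1: Equal leading singular values.** Let $\kappa=1$, $k=1000$ and $p=5$. Every row below uses 1005 samples.

| Method | Schedule | Bound on $\mathbb E\,e_F$ |
|---|---|---|
| rSVD | $1000$ | $251$ |
| Two rounds | $1000,\ 64$ | $32$ |
| Three rounds | $1000,\ 160,\ 26$ | $19$ |
| Sequential | $1000,\ 999,\dots,5$ | $8$ |

**Example 2: Row-space sampling.** Let $A=\operatorname{diag}(I_k,\epsilon I)$. Suppose that the first batch has $\ell<k$ vectors and all later samples lie in the current row space. The first $k$ coordinates of every sample then stay in one subspace of dimension at most $\ell$. The squared error is at least $k-\ell$, so $e_F\to\infty$ as $\epsilon\to0$.

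**Example 3: Polynomial decay followed by a drop.** Let $\sigma_j=j^{-\alpha}$ for $j\le k$, with any smaller singular values after that. Then $\kappa=k^\alpha$, but $\rho\ge k/(2\alpha+1)$. So (4) gives $\mathbb E\,e_F=O_\alpha(\log(2+k/p))$.

## 6 Conclusions

Sampling in the null space reduces the cost of scarce oversampling from $k/p$ to $\log(k/p)$, and no adaptive rule does asymptotically better. The gain matters when the spectrum drops after index $k$. If it decays slowly through that index, (1) with a smaller target rank may already give a constant factor.

Our bounds leave an additive $\log\log$ gap in Corollary 6, and a logarithmic gap in (4) for intermediate $\rho_0$. We also do not know how to attain (4) without a lower estimate of $\rho$.

## A Proofs

The standard facts (G1)–(G4) are stated in Appendix B.

### A.1 One batch

**Lemma 9.** *Let $S\succeq0$ have at least $h$ eigenvalues that are at least $1$. Let $Y$ have $\ell$ independent $\mathcal N(0,S)$ columns, where $|\ell-h|\ge2$. Then $\operatorname{range}(Y)$ almost surely contains a subspace of dimension $\min(\ell,h)$ whose projector $\Pi$ satisfies*

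$$\mathbb E\,\Pi\preceq\begin{cases}\dfrac{\ell}{h-\ell-1}\,S,&\ell<h,\\[2mm] \max\Big\{1,\dfrac{h}{\ell-h-1}\Big\}\,S,&\ell>h.\end{cases}$$

**Proof.** In an eigenbasis, write $S=\operatorname{diag}(S_1,S_2)$ with $S_1\succeq I_h$. Write $Y=S^{1/2}\begin{bmatrix}G_1\\G_2\end{bmatrix}$ with $G_1,G_2$ independent and Gaussian. The orthogonal projector $J=G_1G_1^+$ has rank $\min(\ell,h)$ almost surely. Put

$$X=YG_1^+=S^{1/2}\begin{bmatrix}J\\G_2G_1^+\end{bmatrix}.$$

We have $X=XJ$ and $X^*X\succeq JS_1J\succeq J$. So $X$ has the same rank as $J$, and its nonzero singular values are at least $1$. The projector $\Pi$ onto its range therefore satisfies $\Pi\preceq XX^*$. Averaging over $G_2$ gives

$$\mathbb E[\Pi\mid G_1]\preceq S^{1/2}\operatorname{diag}\big(J,\ \|G_1^+\|_F^2\,I\big)S^{1/2}. \tag{5}$$

Up to this point the argument also applies when $\ell=h$. By rotation invariance, $\mathbb EJ=\frac{\min(\ell,h)}hI$. By (G1), $\mathbb E\|G_1^+\|_F^2=\frac{\min(\ell,h)}{|\ell-h|-1}$. Taking the larger coefficient proves the lemma. ∎

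### A.2 Proofs of Theorem 2 and its corollaries

**Proof of Theorem 2.** Condition on the rounds before round $i$. The columns of $A\Omega_i/\sigma_k$ are then independent centered Gaussians with covariance

$$S=AK_iA^*/\sigma_k^2\preceq AA^*/\sigma_k^2.$$

The difference between the two sides has rank at most $\operatorname{rank}\widehat A_{i-1}\le k-h_{i-1}$. By Weyl's inequality, $S$ has at least $h_{i-1}$ eigenvalues that are at least $1$. Lemma 9 with $h=h_{i-1}$ gives a projector $\Pi_i$ onto a subspace of $\operatorname{range}(A\Omega_i)$. Its expectation is bounded by $AA^*/\sigma_k^2$ times the $i$th term of $\Gamma$.

Since $Q_{i-1}Q_{i-1}^*A\Omega_i=\widehat A_{i-1}\Omega_i=0$, the responses from different rounds are orthogonal. Hence $\Pi=\sum_i\Pi_i$ is an orthogonal projector of rank $\sum_{i<r}\ell_i+h_{r-1}=k$. It satisfies $\Pi\preceq QQ^*$ and the stated bound.

Because $P$ and $\Pi$ both have rank $k$,

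$$\|(I-QQ^*)P\|_F^2\le k-\operatorname{tr}(P\Pi)=\operatorname{tr}\big((I-P)\Pi\big). \tag{6}$$

Taking expectations gives (3). The last claims follow from the choice $P=U_kU_k^*$ and (2). ∎

**Proof of Corollary 3.** The first schedule has

$$\Gamma=\sum_{j=p-1}^{k-2}\frac1j+\frac p{p-1}\le\frac32+\log\frac kp+2.$$

For the second claim, put $b=(k/p)^{1/r}$ and $h_i=\min\{k,\,1+\lceil kb^{-i}\rceil\}$. Let $1\le i<r$. If $h_i=k$, the $i$th term of $\Gamma$ vanishes. Otherwise $h_{i-1}-1\le b(h_i-1)+1$, so that term is at most $b$. The last term is at most $(2+pb)/(p-1)\le4b$. ∎

**Proof of Corollary 4.** Take the schedules of Corollary 3 with $p=2$ and omit the last two samples. In the last round, the matrix $G_1$ in (5) is square of order $h=h_{r-1}$.

For an independent Gaussian vector $g$, the variable $\|G_1^{-1}g\|^2$ is distributed as a ratio $\chi_h^2/\chi_1^2$ of independent variables. Given $G_1$, its mean is $\|G_1^{-1}\|_F^2$ and its second moment is at most three times its squared mean. The Paley–Zygmund inequality gives

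$$\Pr\{\|G_1^{-1}\|_F^2>x\}\le12\Pr\{\chi_h^2/\chi_1^2>x/2\}\le14\sqrt{h/x}.$$

Choose $x=Ch$ so that this is at most $0.05$. By (5) and (6), the expectation of $e_\angle$ restricted to the complementary event is at most $\Gamma+x\le C\Gamma$. Markov's inequality finishes the proof. ∎

### A.3 Proof of Theorem 7

Scale $A$ so that $\sigma_k=1$. Then $D=\Sigma_k^{-2}$ satisfies $0\prec D\preceq I$ and $\operatorname{tr}D=\rho$. Let $\Omega_0$ be the first-phase test matrix, and put

$$G_1=V_k^*\Omega_0,\qquad G_2=V_\perp^*\Omega_0,\qquad B=(I-P_0)A.$$

Let $W\in\mathbb R^{k\times h}$ be an orthonormal basis of $\operatorname{range}(G_1)^\perp$, chosen as a function of that subspace. Put $H=W^*DW$, with extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$.

*Step 1: The residual.* The projector onto $\operatorname{range}(\Sigma_kG_1)^\perp$ is $J=\Sigma_k^{-1}WH^{-1}W^*\Sigma_k^{-1}$. Thus $(J\Sigma_k)^*(J\Sigma_k)=WH^{-1}W^*$. For every $x$,

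$$\|Bx\|=\min_z\|A(x-\Omega_0z)\|\ge\min_z\|\Sigma_k(V_k^*x-G_1z)\|=\|J\Sigma_kV_k^*x\|.$$

Hence $\sigma_h(B)^2\ge1/\lambda_{\max}$.

Put $X=(\Sigma_kG_1)^+\Sigma_k$. Since $B\Omega_0=0$, we have

$$B=(I-P_0)A(I-\Omega_0XV_k^*)=B_1+(I-P_0)F,$$

where

$$B_1=(I-P_0)U_kJ\Sigma_kV_k^*,\qquad F=U_\perp\Sigma_\perp(V_\perp^*-G_2XV_k^*).$$

The matrix $B_1$ has rank at most $h$, and $\|B_1\|_2^2\le1/\lambda_{\min}$.

*Step 2: The second phase.* Let $P$ be a rank-$h$ orthogonal projector with $PB_1=B_1$. Then $\|(I-P)B\|_F\le\|F\|_F$. If $P'$ is the projector computed in the second phase, then

$$\|(I-P')B\|_F^2\le2\|(I-P')P\|_F^2\,\|B_1\|_2^2+2\|F\|_F^2.$$

Apply (3) to $B$, conditionally on $\Omega_0$. The second-phase schedule has $1\le\Gamma\le\log(h/p)+4$, and we obtain

$$\mathbb E\big[\|(I-P')B\|_F^2\mid\Omega_0\big]\le4\Gamma\,\frac{\lambda_{\max}}{\lambda_{\min}}\,\|F\|_F^2. \tag{7}$$

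*Step 3: The size of $F$.* Averaging over $G_2$ gives $\mathbb E[\|F\|_F^2\mid G_1]=\tau(1+\|X\|_F^2)$. From $\Sigma_kG_1X=(I-J)\Sigma_k$ we get

$$X=G_1^+(I-DWH^{-1}W^*).$$

The singular values of $G_1$ are independent of its range. Rotation invariance and (G1) therefore give

$$\mathbb E[(G_1^+)^*G_1^+\mid W]=\frac{I-WW^*}{h-1}.$$

Since $D^2\preceq D$, we have $\|DWH^{-1}\|_F^2\le\operatorname{tr}H^{-1}\le h/\lambda_{\min}$. It follows that

$$\mathbb E[\|X\|_F^2\mid W]\le\frac{k-h+h/\lambda_{\min}}{h-1}.$$

Substitution into (7) yields

$$\mathbb E\,e_F\le8\Gamma\ \mathbb E\Big[\frac{\lambda_{\max}}{\lambda_{\min}}\Big(\frac kh+\frac1{\lambda_{\min}}\Big)\Big]. \tag{8}$$

*Step 4: Moments of $H$.* Let $G$ be a $k\times h$ Gaussian matrix. We claim that

$$\|\lambda_{\max}(G^*DG)\|_{L^6}\le C\rho,\qquad\|1/\lambda_{\min}(G^*DG)\|_{L^6}\le C/\rho. \tag{9}$$

The sixth powers of both random variables are convex and monotone in $D$. For the first bound, increase $D$ to trace $\lceil\rho\rceil$. For the second, decrease it to trace $\lfloor\rho\rfloor$. In each case keep it diagonal with entries in $[0,1]$.

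A diagonal matrix of this kind with integer trace $a$ is a convex combination of coordinate projectors of rank $a$. So (9) reduces to the same bounds for an $a\times h$ Gaussian matrix with $a\ge8h\ge16$. These follow from (G2) and (G3), since the exponent in (G3) is at least $15$.

The range of $W$ is uniformly distributed. To compute the law of the eigenvalues of $H$, we may therefore take $W=G(G^*G)^{-1/2}$. Then

$$\lambda_{\max}\le\frac{\lambda_{\max}(G^*DG)}{\lambda_{\min}(G^*G)},\qquad\frac1{\lambda_{\min}}\le\frac{\lambda_{\max}(G^*G)}{\lambda_{\min}(G^*DG)}.$$

Apply (9) to $D$ and to $I_k$. Hölder's inequality gives $\|\lambda_{\max}\|_{L^3}\le C\rho/k$ and $\|1/\lambda_{\min}\|_{L^3}\le Ck/\rho$. A second application bounds the expectation in (8) by $C(k/h+k/\rho)\le Ck/h$. ∎

### A.4 Proof of Theorem 5

We prove the bounds for a random matrix $A$ and a fixed seed. Averaging over the seed then yields a fixed bad matrix.

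We may assume that the $N=k+p$ queries $\omega_1,\dots,\omega_N$ are orthonormal. Indeed, orthogonalize them and replace each dependent query by a new direction. The modified sampler can simulate the original one, and its errors are no larger.

**Lemma 10.** *Let $A=\Lambda G$, where $G$ is Gaussian and $\Lambda$ is a fixed positive diagonal matrix. After any round, let $\Omega$ contain the queries so far, and let $P_{\mathcal W}$ project onto $\mathcal W=\operatorname{range}(\Lambda^2G\Omega)$. The observations determine $G\Omega$ and $P_{\mathcal W}G$. Conditionally on the observations, $(I-P_{\mathcal W})G(I-\Omega\Omega^*)$ has the law it would have if $G$ were replaced by an independent copy.*

**Proof.** Observing $A\Omega$ and $QQ^*A$ is equivalent to observing $G\Omega$ and $(A\Omega)^*A=(\Lambda^2G\Omega)^*G$. Each round therefore consists of two sets of linear measurements of $G$, each chosen as a function of earlier measurements. Conditioning a standard Gaussian vector on fixed linear measurements leaves its component in their common kernel standard Gaussian. Apply this fact inductively. ∎

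**The hard distribution.** Put

$$q=p+1,\qquad n=kL^2,\qquad d=kL^4,\qquad\xi=q/L^2,\qquad\epsilon^2=\xi/d.$$

Since $qL\le k\le2qL$, we have $\frac12L^{-7}\le\epsilon^2\le L^{-7}$. Let $G_1\in\mathbb R^{k\times n}$ and $G_2\in\mathbb R^{d\times n}$ be independent Gaussian matrices, and set

$$G=\begin{bmatrix}G_1\\G_2\end{bmatrix},\qquad\Lambda=\operatorname{diag}(I_k,\epsilon I_d),\qquad A=\Lambda G.$$

Let $G'$ be an independent $(k+d)\times N$ Gaussian matrix with columns $g_t'$. Let $\mathcal E$ be the event that:

- all singular values of $G_1/\sqrt n$ and $G_2/\sqrt d$ lie in $[1-2/L,\,1+2/L]$;
- $\|G\|_2\le2\sqrt d$ and $\|G'\|_2\le2\sqrt d$.

By (G2), $\Pr(\mathcal E^c)\le Ce^{-k/2}$.

Write $x_t=G_1\omega_t$, $X_t=[x_1,\dots,x_t]$ and $X=X_N$. Let $s_1\ge\dots\ge s_k$ be the eigenvalues of $XX^*$, and define

$$\Phi=\sum_{j\le k}\frac1{s_j+\xi},\qquad T=\sum_{j\le k-q}\frac1{s_j}.$$

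**Lemma 11.** *On $\mathcal E$ we have $\kappa\le1+C/L$. If in addition $\Phi>L$, then $e_\angle\ge L-C$. If instead $\Phi\le L$, then $e_\angle\ge T-C$.*

**Proof.** We have $A^*A=G_1^*G_1+\epsilon^2G_2^*G_2$, and every eigenvalue of the second term is $\xi(1+O(1/L))$. By Weyl's inequalities, $\sigma_1^2/n$, $\sigma_k^2/n$ and $\tau/(n\xi)$ are all $1+O(1/L)$. This gives the bound on $\kappa$, and also $\tau/\sigma_k^2=\xi(1+O(1/L))$.

Let $P$ project onto the first $k$ coordinates. Since $U_k=AV_k\Sigma_k^{-1}$,

$$\|U_kU_k^*-P\|_F^2=2\|\epsilon G_2V_k\Sigma_k^{-1}\|_F^2\le Ck\xi/n=C\xi/L^2.$$

The Gram matrix of all the responses dominates $X^*X+\xi'I$, where $\xi'=(1-2/L)^2\xi$. Therefore

$$\|(I-QQ^*)P\|_F^2\ge k-\operatorname{tr}\big(X(X^*X+\xi'I)^{-1}X^*\big)=\sum_{j\le k}\frac{\xi'}{s_j+\xi'}\ge\xi'\Phi.$$

The triangle inequality gives $\sqrt{e_\angle}\ge(1-C/L)\sqrt\Phi-C/L$. Hence $e_\angle\ge\min(\Phi,L)-C$.

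Now suppose $\Phi\le L$. Each $s_j\le\xi(L-1)$ contributes at least $L/q$ to $\Phi$, so there are at most $q$ such eigenvalues. Every other eigenvalue satisfies $1/(s_j+\xi)\ge(1-1/L)/s_j$. Thus $\Phi\ge(1-1/L)T$, which implies $T\le\Phi+2$. ∎

The next lemma describes the control that a sampler has over $X$. It can add a bounded combination of old columns to a fresh Gaussian column.

**Lemma 12.** *There are independent $\gamma_1,\dots,\gamma_N\sim\mathcal N(0,I_k)$, with $\gamma_t$ independent of $X_{t-1}$, such that*

$$x_t=\gamma_t+X_{t-1}z_t.$$

*The vector $z_t$ is supported on the indices of rounds earlier than the one containing $t$. On $\mathcal E$ it satisfies $\|z_t\|\le8/\epsilon^2$.*

**Proof.** Take $\Omega$ and $\mathcal W$ from Lemma 10 at the start of the round containing $t$, and put

$$g_t=(I-P_{\mathcal W})G\omega_t+P_{\mathcal W}g_t'.$$

Condition on the observations and the vectors $g'_s$ of earlier rounds. By Lemma 10, the vectors $g_t$ of the current round are independent standard Gaussians. Also $G\omega_t=P_{\mathcal W}G\omega_t+(I-P_{\mathcal W})g_t$ is determined by the conditioning and $g_t$. The independence claims follow when $\gamma_t$ is taken to be the first $k$ coordinates of $g_t$.

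The vector $G\omega_t-g_t=P_{\mathcal W}(G\omega_t-g_t')$ lies in $\mathcal W$, so it equals $\Lambda^2G\Omega z_t$ for some $z_t$. Its first $k$ coordinates give the stated identity, after padding $z_t$ with zeros. On $\mathcal E$, its other coordinates give

$$\tfrac12\epsilon^2\sqrt d\,\|z_t\|\le\|\epsilon^2G_2\Omega z_t\|\le4\sqrt d.\qquad∎$$

**Proof of Theorem 5(a).** Put $\eta=q\epsilon^4/64$ and $\theta=q\lceil\log L\rceil$. Then $\eta\le\xi$ and $\log(1+\theta/\eta)\le C\log L$. We estimate

$$\Xi=\log\frac{\det(X^*X+(\eta+\theta)I)}{\det(X^*X+\eta I)}$$

in two ways. The eigenvalues of $X^*X$ are $s_1,\dots,s_k$ and $p$ zeros. Treating the smallest $p+q$ separately gives

$$\Xi\le\theta T+(p+q)\log(1+\theta/\eta)\le\theta(T+C). \tag{10}$$

For the lower estimate, define for $a>0$

$$M_t(a)=a(aI+X_{t-1}X_{t-1}^*)^{-1},\qquad\Delta_t(a)=a+x_t^*M_t(a)x_t.$$

Successive Schur complements give $\det(X^*X+aI)=\prod_t\Delta_t(a)$. The matrix $M_t(a)$ lies between $0$ and $I$ and increases with $a$. So $\Delta_t(\eta+\theta)\ge\Delta_t(\eta)+\theta$, and

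$$\Xi\ge\sum_{t=1}^N\log\Big(1+\frac\theta{\Delta_t(\eta)}\Big)\ge\sum_{t=1}^N\frac{\theta}{\Delta_t(\eta)+\theta}. \tag{11}$$

Write $j=N-t+1$ and $M=M_t(\eta)$. Since $\gamma_t$ is independent of $M$, (G2) gives

$$\|M^{1/2}\gamma_t\|\le\sqrt{\operatorname{tr}M}+j^{1/4}$$

simultaneously for all $j\ge\theta$, except with probability $\sum_{j\ge\theta}e^{-\sqrt j/2}\le C/\log L$. Work on the intersection of this event with $\mathcal E$. By Lemma 11 we may assume $\Phi\le L$.

The matrix $XX^*-X_{t-1}X_{t-1}^*$ is positive semidefinite of rank at most $j$. Hence

$$\operatorname{tr}M\le\operatorname{tr}M_t(\xi)\le j+\xi\Phi\le j+\theta.$$

Also $X_{t-1}^*MX_{t-1}\preceq\eta I$, so Lemma 12 gives $\|M^{1/2}X_{t-1}z_t\|\le\sqrt\eta\,\|z_t\|\le\sqrt q$. For $j\ge\theta$, these estimates yield

$$\sqrt{\Delta_t(\eta)+\theta}\le\sqrt{\eta+\theta}+\sqrt{j+\theta}+j^{1/4}+\sqrt q\le\sqrt j\,\big(1+5(\theta/j)^{1/4}\big).$$

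Substituting into (11),

$$\Xi\ge\sum_{j=\theta}^N\frac\theta j\big(1-10(\theta/j)^{1/4}\big)\ge\theta\big(\log(N/\theta)-50\big).$$

Comparison with (10) gives $T\ge\log L-\log\log L-C$. Lemma 11 completes the proof. ∎

**Proof of Theorem 5(b).** For $1\le r\le\log L$ we have $\log L\le rL^{1/r}\le L$. If $L^{1/r}<12$, the claim follows from part (a). So assume $L^{1/r}\ge12$. By Lemma 11, and since $L_0$ is large, it suffices to show that $T\ge crL^{1/r}$ with probability at least $0.98$.

Put $h_i=\max\{k-\ell_1-\dots-\ell_i,0\}$, so that $h_0=k$ and $h_r=0$. Let $R$ be the triangular factor in the QR decomposition of the square matrix $X_k$. Partition $R$ according to the rounds, with diagonal blocks $R_i$.

By Lemma 12, $X_k$ equals $[\gamma_1,\dots,\gamma_k]$ times a block upper triangular matrix with identity diagonal blocks. So $R$ is invertible almost surely, and its diagonal blocks are those of the QR factor of $[\gamma_1,\dots,\gamma_k]$. In particular, the singular values of $R_i$ are distributed as those of an $h_{i-1}\times(h_{i-1}-h_i)$ Gaussian matrix.

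Let $\delta(Z)$ denote the squared Frobenius distance from $Z$ to the matrices of rank at most $2q$. Since $XX^*-X_kX_k^*$ has rank at most $p$, we have $s_{j+p}\le\sigma_j(R)^2$. Therefore

$$T\ge\sum_{j\le k-p-q}\sigma_j(R)^{-2}\ge\delta(R^{-1})\ge\sum_i\delta(R_i^{-1}). \tag{12}$$

The last step holds because the diagonal blocks of $R^{-1}$ are the $R_i^{-1}$, and a block of a matrix has no larger rank than the matrix.

Put $u_i=h_i+2q$ and $w_i=\max\{u_{i-1}/u_i-3,0\}$. Suppose $w_i>0$, so that $R_i$ has order at least $2u_i$. Complete the Gaussian matrix representing $R_i$ to a square one by adding $h_i$ Gaussian columns. By interlacing, the $2q+u_i$ smallest singular values of $R_i$ are at most the $2u_i$-th smallest singular value of the square matrix. By (G4), that value is at most $2c_0u_i/\sqrt{h_{i-1}}$ with probability at least $0.99$. In that case

$$\delta(R_i^{-1})\ge u_i\cdot\frac{h_{i-1}}{4c_0^2u_i^2}\ge\frac{w_i}{4c_0^2}.$$

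By Markov's inequality, with probability at least $0.98$, the indices at which this fails carry at most half of $\sum_iw_i$.

Finally, $\prod_i(u_{i-1}/u_i)=(k+2q)/(2q)\ge L/2$. The arithmetic–geometric mean inequality gives

$$\sum_iw_i\ge r\big((L/2)^{1/r}-3\big)\ge\tfrac14rL^{1/r}.$$

With (12), this proves the claim. ∎

### A.5 Proof of Proposition 8

It suffices to obtain each of the two terms separately. The matrix from Theorem 5(a) has $\rho\ge k/\kappa^2\ge k/2$, and it gives the term $\log L$.

For the other term, put $s=\lceil C_1(\rho_0+p)\rceil$ with $C_1$ a large absolute constant. If $s>k$, then $k/(\rho_0+p)$ is bounded and the term $\log L$ suffices. Otherwise let $A$ be a square Gaussian matrix of order $n=k+s$, and make the reductions at the start of Appendix A.4.

By Lemma 10 with $\Lambda=I$, the squared error is at least

$$\|(I-QQ^*)A(I-\Omega\Omega^*)\|_F^2\sim\chi^2_{(s-p)^2}.$$

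This exceeds $s^2/8$ with probability at least $0.99$. By (G4) at the indices $s$ and $2s$, with probability at least $0.98$,

$$\tau\le\frac{c_0^2s^3}n,\qquad\sigma_k\ge\frac{s}{c_0\sqrt n},\qquad\sigma_{k-s+1}\le\frac{2c_0s}{\sqrt n}.$$

On these events, $\rho\ge s/(4c_0^4)\ge\rho_0$ and $e_F\ge n/(8c_0^2s)\ge ck/(\rho_0+p)$. Averaging over the seed gives a fixed matrix. ∎

## B Probability Theory

Let $G$ be an $a\times b$ Gaussian matrix with $a\ge b$. We use the following published results.

**(G1)** If $a-b\ge2$, then $\mathbb E\|G^+\|_F^2=b/(a-b-1)$ [2, Proposition 10.1].

**(G2)** A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u\ge0$ with probability at most $e^{-u^2/2}$. With probability at least $1-2e^{-u^2/2}$, every singular value of $G$ is within $\sqrt b+u$ of $\sqrt a$ [15].

**(G3)** If $a-b\ge4$ and $u\ge1$, then [2, Proposition 10.4]

$$\Pr\Big\{\|G^+\|_2\ge\frac{e\sqrt a}{a-b+1}\,u\Big\}\le u^{-(a-b+1)}.$$

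**(G4)** There is an absolute constant $c_0$ such that, if $a=b$ and $1\le j\le a$, the $j$th smallest singular value of $G$ lies in $[\,j/(c_0\sqrt a),\ c_0j/\sqrt a\,]$ with probability at least $0.99$ [16, 17].
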